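# Joint Semi-Symmetric Tensor PCA with Arbitrarily Corrupted Subjects: Optimal Rates and a Computational Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** Population studies of multi-modal networks often contain subjects whose data are grossly wrong. Liu, Zheng, Zhang and Allen (2023) proved error bounds for single-factor joint semi-symmetric tensor PCA (JisstPCA), but one such subject can derail their algorithm. We give a polynomial-time estimator that tolerates adversarial replacement of a small constant fraction $\epsilon$ of the $N$ subjects. Without corruption, it has sharper bounds than their theorem under weaker conditions. With corruption, given a spread-out population factor and a sufficiently strong second modality, it estimates a rank-$r$ factor of strength $d$ on $p$ nodes with error

$$\frac{\sigma}{d}\Big(\sqrt p+\epsilon\sqrt{N\log(e/\epsilon)}+\sqrt\epsilon\,(prN)^{1/4}\Big)$$

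as soon as $d\gtrsim\sigma\sqrt{\epsilon p}\,N^{1/4}$. The noise is sub-Gaussian with unknown, heterogeneous variances, and no logarithm of the dimensions is lost. We prove that the first two terms are the minimax rate. The third term and the threshold are matched by lower bounds for low-degree polynomials.

## 1 Introduction

Neuroimaging studies record several networks per person, such as a structural and a functional connectome. Each network comes from a long processing pipeline, which sometimes fails. In their analysis of the Human Connectome Project, Liu et al. (2023) found a subject whose structural network was distorted by misaligned images. Such a subject cannot always be spotted by inspection, because a single network may carry far less signal than noise. We ask how accurately the joint factors can be estimated when some subjects are arbitrary, and how much of this accuracy can be reached in polynomial time.

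### 1.1 Joint Semi-Symmetric Tensor PCA with Corrupted Subjects

In the single-factor JisstPCA model, subject $i\in[N]$ has two symmetric matrices

$$X_i^\circ=d_xu_iVV'+E_i\in\mathbb R^{p\times p},\qquad Y_i^\circ=d_yu_iWW'+F_i\in\mathbb R^{q\times q}.\tag{1}$$

The population factor $u$ is a unit vector. The network factors $V$ and $W$ have $r_x$ and $r_y$ orthonormal columns, and $d_x,d_y>0$.

The main statistical theorem of Liu et al. (2023, Theorem 2) assumes sub-Gaussian-$\sigma$ noise with the same total variance for every subject. For a weight $\lambda\in[0,1]$, it also assumes

$$\lambda r_xd_x^2+(1-\lambda)r_yd_y^2\gtrsim\sigma^2\big((p+q)\sqrt N+N\big)\log N,\quad d_x\gtrsim\sigma\sqrt{p+N},\quad d_y\gtrsim\sigma\sqrt{q+N}.\tag{2}$$

It concludes that a power iteration achieves

$$\|\sin\Theta(V,\hat V)\|\lesssim\frac{\sigma\sqrt{p+N}}{d_x},\qquad|\sin\theta(u,\hat u)|\lesssim\sigma\frac{\lambda r_x\sqrt{p+N}+(1-\lambda)r_y\sqrt{q+N}}{\lambda r_xd_x+(1-\lambda)r_yd_y},\tag{3}$$

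and likewise for $W$. If one $X_i^\circ$ is replaced by a huge multiple of another rank-$r_x$ projection, and $\lambda>0$, that iteration follows the replacement instead.

We allow an adversary to inspect all of (1), choose a set $O$ of at most $k$ subjects, and replace their matrices by arbitrary symmetric ones. We observe the result $(X_i,Y_i)_{i\le N}$. Write $I=[N]\setminus O$ and $\epsilon=k/N$. The estimator is given $k,r_x,r_y$. The case $k=0$ is the original problem.

**Main contributions:** Theorem 1 strengthens the guarantee (3) in two ways.

- For $k=0$, it removes the logarithm from (2), needs no separate condition on $d_x$ to estimate $V$, and sharpens both bounds.
- It continues to hold when a constant fraction of the subjects is corrupted.

Theorem 2 determines the minimax rate for the network factor, which our estimator attains at bounded rank. Theorem 3 gives low-degree lower bounds for the two remaining costs of corruption: a threshold on $d_x$, and an error term that grows as $r_x^{1/4}$. Section 2 describes the algorithms, Section 3 states the results, and the Appendix contains the proofs.

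### 1.2 Related Works

For uncorrupted data, Weylandt and Michailidis (2025) study one semi-symmetric tensor. Mode-wise rates of the form $\sigma\sqrt p/d$ are known for a single Tucker tensor (Zhang and Xia, 2018; Luo et al., 2021), and heteroskedastic noise is treated by Agterberg and Zhang (2024). We do not claim that form of rate as new. Snider et al. (2026) obtain near-minimax reconstruction in a multi-modal mixed membership model. None of these results allows arbitrary subjects.

Theory for robust tensor estimation covers sparse entrywise corruption (Cai et al., 2023) and heavy tails (Auddy and Yuan, 2022). Methods for outlying cases are surveyed by Hubert et al. (2026). Agterberg et al. (2022) and Charisopoulos and Damle (2022) tolerate bad layers or machines by aggregating eigenspaces estimated separately from each. In our regime, a single network can be too weak to yield such an estimate. Merad and Gaïffas (2022) estimate a matrix mean in operator norm by median-of-means. Here the weights $u_i$ are unknown and may have either sign, so the mean can vanish.

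Several of our tools are borrowed.

- Filtering is due to Diakonikolas et al. (2016); see Diakonikolas and Kane (2023) for weighted versions. Steinhardt et al. (2018) combine outlier removal with convex relaxations of general norms.
- Our relaxation uses the partial transpose (Peres, 1996), as does the tensor certificate of Hopkins et al. (2015). Lemma 1 is a rectangular version of an estimate of Haagerup and Thorbjørnsen (1999); see also Pisier (2012).
- Pruning by leading eigenvectors appears in Acharya et al. (2022) and Ding et al. (2023).
- Mean-cancelling outliers underlie the lower bounds of Diakonikolas et al. (2017) and Brennan and Bresler (2020). Diakonikolas et al. (2024) study a related tradeoff in covariance estimation.

Three further ingredients give the sharp rate. We weight each modality by scores computed from the other. We refine on $p\times r_x$ residuals, which replaces $p^2$ by $pr_x$ in the error. Finally, we center the filter without knowing the noise variances.

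## 2 Robust JisstPCA Algorithms

### 2.1 Notation and Preliminaries

A prime denotes transposition, and $\|\cdot\|$ is the Euclidean or spectral norm. For two orthonormal frames of equal rank,

$$\|\sin\Theta(V,U)\|=\|VV'-UU'\|=\|(I-VV')U\|.$$

The map $\mathrm{clip}_h$ truncates each coordinate to $[-h,h]$. Both $\mathrm{clip}_h$ and $\mathrm{id}-\mathrm{clip}_h$ are 1-Lipschitz. The letters $C,c$ denote universal positive constants that may change from line to line. We fix a small universal constant $c_0$ and then a large one $C_0$. We read $k\log(e/\epsilon)$ as $0$ when $k=0$.

For matrices $R$ of a given shape, let $\mathcal K$ be the set of quadratic forms $Z(R)=\sum Z_{\alpha\beta,\gamma\delta}R_{\alpha\beta}R_{\gamma\delta}$ whose symmetric coefficient matrix satisfies

$$Z\succeq0,\qquad\operatorname{tr}Z\le1,\qquad Z_{\alpha\beta,\gamma\delta}=Z_{\alpha\delta,\gamma\beta}.$$

Linear optimization over $\mathcal K$ is a semidefinite program. Three properties follow from the definition.

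- **(K1)** For unit vectors $x,y$, the form $R\mapsto(x'Ry)^2$ lies in $\mathcal K$.
- **(K2)** $Z(R)=\langle Z,M_R\rangle$, where $M_R$ is the matrix of the map $H\mapsto RH'R$. Hence $0\le Z(R)\le\|R\|^2$.
- **(K3)** If $\|L_1\|,\|L_2\|\le1$, then $R\mapsto Z(L_1RL_2)$ lies in the set $\mathcal K$ of the corresponding shape.

For a sequence of matrices, define the norm $\|(R_i)\|_{\mathcal K}=\max_{Z\in\mathcal K}(\sum_iZ(R_i))^{1/2}$. It is at most the Frobenius norm.

### 2.2 Filtering and Initialization

**Algorithm 1: Filter$((R_i),\phi)$.** The input is a sequence of matrices and a linear function $\phi$ of $Z$. Start from $w=\mathbf 1$. While $\sum_i(1-w_i)\le2k$:

1. Choose $Z\in\mathcal K$ maximizing $\sum_iw_iZ(R_i)-\phi(Z)$.
2. Put $\chi_i=w_iZ(R_i)$ at the $k$ indices where this is largest, and $\chi_i=0$ elsewhere. Stop if $\chi=0$.
3. Replace $w$ by $w-\eta\chi$, with the largest $\eta$ that keeps $w\ge0$.

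Return $w$.

**Algorithm 2: Initialization.** Form the matrix

$$G_{ij}=\frac{\langle X_i,X_j\rangle}{p\sqrt N+N}+\frac{\langle Y_i,Y_j\rangle}{q\sqrt N+N}.$$

If $k=0$, return its leading unit eigenvector $\tilde u$. Otherwise, let $H$ be $G$ with its diagonal set to zero, and write $H_w=(\sqrt{w_iw_j}H_{ij})$.

1. Start from $w=\mathbf 1$. While $\sum_i(1-w_i)<6k$ and $H_w\ne0$, take a unit eigenvector $x$ of $H_w$ whose eigenvalue has largest modulus. Replace each $w_i$ by $w_i-\eta x_i^2$, with the largest $\eta$ that keeps $w\ge0$ and $\sum_i(1-w_i)\le6k$.
2. Maximize $\langle H_w,M\rangle$ subject to $M\succeq0$, $\operatorname{tr}M=1$, and the sum of the $k$ largest diagonal entries of $M$ being at most $4c_0^2$. Return the leading unit eigenvector $\tilde u$ of a maximizer.

### 2.3 Centering with Unknown Variances

When $N$ is large, $\phi$ must cancel the expected contribution of the noise to the filter's objective. For a position $e=(\alpha,\beta)$ with $\alpha\le\beta\le p$, let $J_e$ have ones at $(\alpha,\beta)$ and $(\beta,\alpha)$ and zeros elsewhere. For a nonnegative quadratic form $g$, let $\mathrm{trim}(g)$ be the sum of the $N-k$ smallest values among $g(X_1),\dots,g(X_N)$.

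For the full matrices, put $\phi^{\rm full}=0$ if $N\le p^2$. Otherwise put

$$\phi^{\rm full}(Z)=\sum_e\mathrm{trim}(X\mapsto X_e^2)\,Z(J_e).$$

For a $p\times r_x$ orthonormal frame $U$, with $Q=UU'$, put $\phi^U=0$ if $N\le pr_x$. Otherwise let $o$ maximize $|Q_e|$ over positions $e$, and define

$$\beta_e=Q_e/Q_o,\qquad g_e(X)=(X_e-\beta_eX_o)^2,\qquad g_Z(X)=Z((I-Q)XU).$$

These forms vanish at $Q$, so they carry little signal when $U$ is close to $V$. For $v\in\mathbb R$, set

$$\phi_v(Z)=v\,g_Z(J_o)+\sum_{e\ne o}\big(\mathrm{trim}(g_e)-\beta_e^2v\big)g_Z(J_e)=:\phi_0(Z)+v\psi(Z).$$

Choose $Z_0\in\mathcal K$ maximizing $|\psi|$. Let $\hat v$ solve $\phi_{\hat v}(Z_0)=\mathrm{trim}(g_{Z_0})$, taking $\hat v=0$ if $\psi(Z_0)=0$. Put $\phi^U=\phi_{\hat v}$.

### 2.4 Robust Single-Factor JisstPCA

**Algorithm 3: Estimation of $V$.**

1. Compute $\tilde u$ by Algorithm 2. Let $h$ be the smallest level with $\|\tilde u-\mathrm{clip}_h\tilde u\|\le1/100$.
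2. With $w=\mathrm{Filter}((Y_i),0)$, form $\hat A_y=\sum_iw_i\,\mathrm{clip}_h(\tilde u_i)\,Y_i$. Let $\omega$ be a unit eigenvector of $\hat A_y$ whose eigenvalue has largest modulus. Set $z_i=\mathrm{clip}_h(\omega'Y_i\omega/\|\hat A_y\|)$.
3. With $w=\mathrm{Filter}((X_i),\phi^{\rm full})$, form $\hat A_x=\sum_iw_iz_iX_i$. Let $V^{(0)}$ be its leading $r_x$ singular vectors, and let $\hat d_x=\|\hat A_x\|$.
4. Given $U=V^{(j)}$, put $R_i=(I-UU')X_iU$ and $w=\mathrm{Filter}((R_i),\phi^U)$. Let $V^{(j+1)}$ be an orthonormal basis for the column space of $U+\hat d_x^{-1}\sum_iw_iz_iR_i$.

Division by zero returns zero. Exchanging the modalities gives $W^{(j)}$ and $\hat d_y$. For $\lambda\in[0,1]$, the population scores are

$$u_i^{(j)}=\lambda\operatorname{tr}(V^{(j)\prime}X_iV^{(j)})+(1-\lambda)\operatorname{tr}(W^{(j)\prime}Y_iW^{(j)}).$$

Every pass of either filtering loop, except possibly the last, sets a weight to zero. Each step therefore uses $O(k+1)$ eigendecompositions or semidefinite programs of polynomial size. As is customary, we treat these as solved exactly.

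## 3 Theoretical Guarantees

We begin with a deterministic guarantee for the filter, then give the main theorem, and finally examine its optimality.

### 3.1 Deterministic Guarantee

**Proposition 1.** *Suppose that $R_i=R_i^\circ$ for $i\in I$, and that for all $Z\in\mathcal K$ and $|S|\le k$,*

$$\Big|\sum_{i=1}^NZ(R_i^\circ)-\phi(Z)\Big|\le T,\qquad\sum_{i\in S}Z(R_i^\circ)\le T.\tag{4}$$

*Let $w$ be the output of Algorithm 1. For all $z,z^\circ\in[-h,h]^N$ that agree on $I$,*

$$\Big\|\sum_iw_iz_iR_i-\sum_iz_i^\circ R_i^\circ\Big\|\le7h\sqrt{kT}.\tag{5}$$

The algorithm does not need to know $T$. When $\phi=0$, condition (4) holds with $T=\|(R_i^\circ)\|_{\mathcal K}^2$.

### 3.2 Sub-Gaussian Noise and Robust Initialization

**Assumption 1 (Noise).** The entries on and above the diagonals of all the $E_i$ and $F_i$ are independent. Each such entry $\xi$ satisfies $\mathbb Ee^{a\xi}\le e^{a^2\sigma^2/2}$ for all real $a$. If $k=0$, then $\mathbb E\|E_i\|_F^2$ and $\mathbb E\|F_i\|_F^2$ do not depend on $i$.

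For $k=0$ this is the noise model of Liu et al. For $k\ge1$ the variances may differ freely across edges and subjects.

**Assumption 2 (Spread).** For some $\mu\ge1$, we have $\|u-\mathrm{clip}_{\sqrt{\mu/N}}\,u\|\le c_0$ and $\rho:=\sqrt{\mu\epsilon}\le c_0$.

Some such condition is needed, since the adversary can erase a factor supported on $k$ subjects. For $k=0$ it always holds, with $\mu=N$. If $N\sum_iu_i^4$ is bounded, it holds with bounded $\mu$ for all $\epsilon$ below a constant.

**Assumption 3 (SNR).**

$$\text{(a)}\quad\Lambda:=\frac{r_xd_x^2}{p\sqrt N+N}+\frac{r_yd_y^2}{q\sqrt N+N}\ge C_0\sigma^2,$$

$$\text{(b)}\quad d_y\ge C_0\sigma\big(\sqrt{q+N}+\rho\sqrt q\,N^{1/4}\big),\qquad\text{(c)}\quad d_x\ge C_0\sigma\rho\sqrt p\,N^{1/4}.$$

For $k=0$ and $N\ge2$, condition (2) implies Assumption 3 for both orderings of the modalities, and (c) is vacuous.

**Proposition 2.** *Under Assumptions 1, 2 and 3(a), with probability at least $1-Ce^{-N}$, Algorithm 2 satisfies $\min_\pm\|\tilde u\pm u\|\le1/200$ for every corruption.*

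**Theorem 1.** *Let Assumptions 1–3 hold, let $1\le t\le N$, and define*

$$\delta_x=\frac\sigma{d_x}\left(\sqrt{p+t}+\frac{\sigma\sqrt{qN}}{d_y}+\rho\sqrt{k\log(e/\epsilon)}+\rho\big(N(pr_x+t)\big)^{1/4}\right).\tag{6}$$

*With probability at least $1-Ce^{-t}$, for every corruption of at most $k$ subjects and every $j\ge0$,*

$$\theta_x:=\|\sin\Theta(V,V^{(j)})\|\le2^{-j}+C\delta_x.\tag{7}$$

*Suppose Assumption 3 also holds with the modalities exchanged. Then, with the same probability, the corresponding bound holds for $\theta_y:=\|\sin\Theta(W,W^{(j)})\|$, and for every $\lambda\in[0,1]$,*

$$|\sin\theta(u_I,u_I^{(j)})|\le C\sigma\,\frac{\lambda\big(\sqrt{r_xN}+r_x\sqrt p\,\theta_x\big)+(1-\lambda)\big(\sqrt{r_yN}+r_y\sqrt q\,\theta_y\big)}{\lambda r_xd_x+(1-\lambda)r_yd_y}.\tag{8}$$

Bound (8) concerns the uncorrupted subjects, since the data on the others have been erased. The term $2^{-j}$ is at most $\delta_x$ once $j\ge\log_2(d_x/\sigma)$.

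**Proof sketch:** The adversary can influence the weights $z$. On $I$, however, they stay in a small set determined by the noise in the second modality, which is independent of the $E_i$. This gives the first two terms of (6). Filtering the full matrices costs $\rho(p^2N)^{1/4}$, so Assumption 3(c) yields a rough estimate of $V$. The refinement filters $p\times r_x$ residuals, at cost $\rho(pr_xN)^{1/4}$. The larger cost then appears only multiplied by the current error, and the iteration contracts.

**Remark 1 (Comparison with (3)).** By Assumption 3(b), $\sigma\sqrt{qN}/d_y\le\sqrt{q\wedge N}$. Taking $k=0$ and $t=N$ therefore recovers all of (3). Taking $k=0$, $t\le p$ and $q\lesssim p$ improves $\sqrt{p+N}$ to $\sqrt p$.

The population bound in (3) is a weighted average of two single-modality bounds, so it never beats the better one. In (8), the choice $\lambda=\hat d_x/(\hat d_x+\hat d_y)$ makes the part not involving $\theta_x,\theta_y$ of order

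$$\sigma\sqrt{N/(r_xd_x^2+r_yd_y^2)}.$$

This is the order of the least squares error when $V,W,d_x,d_y$ are known.

**Corollary 1 (Bounded rank).** *Let Assumptions 1 and 2 hold, with $p/q$, $q/p$, $r_x$, $r_y$ and $\mu$ bounded. Suppose $d_x\wedge d_y\ge C'\sigma(\sqrt p\,N^{1/4}+\sqrt N)$, where $C'$ depends only on these bounds. With probability at least $1-Ce^{-(p\wedge N)}$, for $j\ge\log_2(d_x/\sigma)$,*

$$\|\sin\Theta(V,V^{(j)})\|\le\frac{C'\sigma}{d_x}\Big(\sqrt p+\epsilon\sqrt{N\log(e/\epsilon)}\Big).$$

This follows from (7) with $t=p\wedge N$, because $2\sqrt\epsilon(pN)^{1/4}\le\sqrt p+\epsilon\sqrt N$. In this setting, the rates (3) survive a constant fraction of arbitrary subjects.

### 3.3 Statistical and Computational Limits

Both lower bounds below take $u=N^{-1/2}\mathbf 1$ and allow any fixed $d_y$ and $W$. They hold even if these quantities are revealed, so a stronger second modality cannot circumvent them.

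**Theorem 2 (Minimax rate).**

*(a) Under Assumptions 1, 2, 3(a) and 3(b), an estimator based on exhaustive search satisfies (7) with the last term of (6) deleted.*

*(b) Let $r_x\le p/2$. For every estimator $\hat V$, there are a factor $V$, a noise law satisfying Assumption 1, and an adversary such that, with probability at least $1/4$,*

$$\|\sin\Theta(V,\hat V)\|\ge c\min\Big\{1,\ \frac\sigma{d_x}\Big(\sqrt p+\epsilon\sqrt{N\log(e/\epsilon)}\Big)\Big\}.$$

The two parts match when $\mu$ is bounded, $t\le p$ and $d_y\gtrsim\sigma\sqrt{qN/p}$. The last condition follows from Assumption 3(b) whenever $q\wedge N\lesssim p$.

Two features of Theorem 1 remain to be explained: the last term of (6), and Assumption 3(c). For bounded $\mu$ and $k\le\sqrt N$, both are dominated by the $\sqrt p$ term. The next theorem covers larger $k$.

**Theorem 3 (Low-degree lower bound).** *Let $r_x\le p/2$, $k\ge\sqrt N$, $D\ge1$ and $0<\alpha\le1$. Let the noise matrices have density proportional to $\exp(-\|E\|_F^2/2\sigma^2)$. Suppose that either*

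$$\text{(a)}\quad0<s\le\frac{c\alpha}{\sqrt D}\min\Big\{\frac{\sigma\sqrt\epsilon\,(pr_xN)^{1/4}}{d_x},\Big(\frac{r_x}p\Big)^{1/4}\Big\},\qquad\text{or}$$

$$\text{(b)}\quad s=1\quad\text{and}\quad d_x\le\frac{c\alpha}{\sqrt D}\,\sigma\sqrt{\epsilon p}\,N^{1/4}.$$

*Then there are mixtures $\mathbb P_1,\mathbb P_2$ of corrupted models, and a Gaussian law $\mathbb Q$, with the following properties.*

1. *Each mixture corrupts at most $k$ subjects, except with probability at most $e^{-k/6}$.*
2. *Every factor $V$ used by $\mathbb P_1$ is at $\sin\Theta$ distance $s$ from every factor used by $\mathbb P_2$.*
3. *Every polynomial $f$ of degree at most $D$ in the data satisfies $|\mathbb E_{\mathbb P_l}f-\mathbb E_{\mathbb Q}f|\le\alpha\sqrt{\operatorname{Var}_{\mathbb Q}f}$ for $l=1,2$.*

An estimator whose error is below $s/2$ with high probability distinguishes $\mathbb P_1$ from $\mathbb P_2$. It therefore distinguishes one of them from $\mathbb Q$ with constant advantage. Property 3, with $\alpha\to0$ and polylogarithmic $D$, is the standard evidence that this cannot be done in polynomial time (Kunisky et al., 2019). It is not an unconditional lower bound on running time. Under Assumption 3(c), the minimum in (a) is its first entry, which matches the last term of (6).

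For example, take $N=p=q$, $\sigma=1$, a small constant $\epsilon$, and a strong second modality. The minimax error is $\sqrt p/d_x$. The low-degree barrier persists up to $d_x\approx p^{3/4}$. Above that level our estimator has error $O(r_x^{1/4}\sqrt p/d_x)$, which is already $O((r_x/p)^{1/4})$ at the threshold.

## 4 Discussion

We have extended the single-factor JisstPCA guarantee to a constant fraction of arbitrary subjects. We have also determined the cost of corruption for the network factors, statistically and at the level of low-degree polynomials.

The result has limitations. It uses semidefinite programs and logarithmically many refinements, where Liu et al. need one or two power steps, and the constants are not optimized. We have not shown that the second term of (6), or the terms of (8) involving $\theta_x$ and $\theta_y$, are necessary. Models with several factors, or with unequal eigenvalues within a factor, are not covered.

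## Appendix A. Proof of Main Results

### A.1 Additional Notation and Standard Tools

By scaling, take $\sigma=1$. Write $r=r_x$, $d=d_x$, $P=VV'$, $A=dP$ and $\kappa=1/100$. Let $\mathcal E=(E_i)$, $\mathcal F=(F_i)$, $E(z)=\sum_iz_iE_i$ and $\|\mathcal E\|_{\rm op}=\max_{\|z\|=1}\|E(z)\|$. Let $\mathcal H_m$ be the set of $p\times p$ matrices of rank at most $2m$ and Frobenius norm at most one. Put

$$\tau_m^2=\sqrt{N(pm+t)}+p+t+k\log(e/\epsilon).$$

For a bounded set $\mathcal T$, let $\mathfrak w(\mathcal T)=\mathbb E\sup_{x\in\mathcal T}\langle g,x\rangle$ be its Gaussian width. Since

$$\sum_e\langle J_e,H\rangle^2\le2\|H\|_F^2,\tag{9}$$

the variable $\langle\mathcal E,x\rangle$ is sub-Gaussian with parameter $\sqrt2\|x\|_F$ for each tensor $x$. Talagrand's comparison inequality (Vershynin, 2018, Section 8.6) then gives, with probability at least $1-2e^{-t}$,

$$\sup_{x\in\mathcal T}|\langle\mathcal E,x\rangle|\le C\Big(\mathfrak w(\mathcal T)+\sqrt t\,\sup_{x\in\mathcal T}\|x\|_F\Big).\tag{10}$$

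We also use Chevet's inequality (ibid., Section 8.7): if $\mathcal T_1,\mathcal T_2$ have radius at most 3, their set of outer products has width at most $C(\mathfrak w(\mathcal T_1)+\mathfrak w(\mathcal T_2))$. The unit ball of $\mathbb R^n$, the set $\mathcal H_m$, and the $k$-sparse unit vectors of $\mathbb R^N$ have widths at most $\sqrt n$, $C\sqrt{pm}$ and $C\sqrt{k\log(e/\epsilon)}$, respectively.

For a weight vector $w$, put $\nu_i=1$ on $O$ and $\nu_i=1-w_i$ on $I$. If $\sum_i\nu_i\le lk$ for an integer $l$, then for nonnegative numbers $a_i$,

$$\sum_i\nu_ia_i\le l\max_{|S|\le k}\sum_{i\in S}a_i.\tag{11}$$

### A.2 Proof of Proposition 1

The case $k=0$ is immediate, so let $k\ge1$. Put $b(Z)=\sum_{i\in O}w_iZ(R_i)$. The filter's objective equals

$$b(Z)+\Big[\sum_iZ(R_i^\circ)-\phi(Z)\Big]-\sum_i\nu_iZ(R_i^\circ).$$

At the start of a pass, $\sum_i\nu_i\le3k$. By (4) and (11), the objective lies between $b(Z)-4T$ and $b(Z)+T$.

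Suppose that $\max_Zb(Z)>7T$ at termination. Weights only decrease, so this also held at every pass. The chosen maximizer then had $b(Z)>2T$, and hence $\sum_i\chi_i>2T$. On the other hand, $\sum_{i\in I}\chi_i\le T$ by (4). So $\chi$ was never zero, and more than half of the weight removed in each pass came from $O$. The loop removed more than $2k$ in total, hence more than $k$ from $O$, which is impossible. Thus $\max_Zb(Z)\le7T$.

A pass removes weight at most $k$, so $\sum_i\nu_i\le4k$ at termination. The matrix in (5) equals

$$\sum_{i\in O}w_iz_iR_i-\sum_i\nu_iz_i^\circ R_i^\circ.$$

Test it against unit vectors $x,y$. By Cauchy–Schwarz, (K1) and (11), the result is at most $h\sqrt k\sqrt{7T}+h\sqrt{4k}\sqrt{4T}\le7h\sqrt{kT}$. ∎

### A.3 Probabilistic Bounds for the Noise

**Lemma 1.** *If $m\le p$ and $G_1,\dots,G_N$ are independent $p\times m$ standard Gaussian matrices, then*

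$$\mathbb E\|(G_i)\|_{\mathcal K}^2\le N+C(\sqrt{pmN}+p).$$

*Proof.* We have $\mathbb EM_{G_i}=I$. By (K2),

$$\|(G_i)\|_{\mathcal K}^2\le N+\Big\|\sum_i(M_{G_i}-I)\Big\|.$$

By Jensen's inequality, replacing each $I$ by $M_{\tilde G_i}$, for independent copies $\tilde G_i$, can only increase the expected norm. Write $G_i=(A_i+B_i)/\sqrt2$ and $\tilde G_i=(A_i-B_i)/\sqrt2$, where $A_i,B_i$ are independent standard Gaussian matrices. Then $M_{G_i}-M_{\tilde G_i}$ maps $H$ to $A_iH'B_i+B_iH'A_i$. It therefore suffices to bound $\mathbb E\|L\|$ for $L=\sum_iA_i\otimes B_i'$.

Let $n=\lceil\sqrt{pm}\rceil$. For pairings $\pi,\varpi$ of $[2n]$, let $c(\pi,\varpi)$ be the number of connected components of their union. Let $\pi_1$ pair $(1,2),(3,4),\dots$, and let $\pi_2$ pair $(2,3),\dots,(2n,1)$. Wick's formula gives

$$\mathbb E\operatorname{tr}(LL')^n=\sum_{\pi,\varpi}N^{c(\pi,\varpi)}\,m^{c(\pi,\pi_1)}p^{c(\pi,\pi_2)}\,p^{c(\varpi,\pi_1)}m^{c(\varpi,\pi_2)}.$$

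The vectors in $\mathbb R^{2n}$ that are constant on the pairs of $\pi$ form an $n$-dimensional space $\mathcal U_\pi$, and $c(\pi,\varpi)=\dim(\mathcal U_\pi\cap\mathcal U_\varpi)$. Counting dimensions gives

$$|c(\pi,\pi_l)-c(\varpi,\pi_l)|\le n-c(\pi,\varpi),\qquad l=1,2.$$

Substitute $p=\sqrt{pm}\,(p/m)^{1/2}$ and $m=\sqrt{pm}\,(p/m)^{-1/2}$. The total exponent of $p/m$ in a summand is then at most $n-c(\pi,\varpi)$. Hence

$$\mathbb E\operatorname{tr}(LL')^n\le\max(N,p/m)^n\Big(\sum_\pi n^{c(\pi,\pi_1)+c(\pi,\pi_2)}\Big)^2.$$

By Wick's formula again, the inner sum is $\mathbb E\operatorname{tr}(GG')^n$ for an $n\times n$ standard Gaussian matrix $G$. This is at most $n\,\mathbb E\|G\|^{2n}\le(Cn)^n$. Taking $2n$-th roots,

$$\mathbb E\|L\|\le Cn\sqrt{\max(N,p/m)}\le C(\sqrt{pmN}+p).\qquad∎$$

**Lemma 2.** *With probability at least $1-Ce^{-t}$, the following bounds and their analogues for $\mathcal F$ hold. Bounds (N3) and (N4) are uniform over $m\in\{1,r,p\}$, $H\in\mathcal H_m$ and $|S|\le k$.*

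- **(N1)** $\|\mathcal E\|_{\rm op}\le C\sqrt{p+N}$ and $\sum_i\langle E_i,P\rangle^2\le CrN$.
- **(N2)** $\|\mathcal E\|_{\mathcal K}^2\le C(p\sqrt N+N)$ and $\|(E_iV)\|_{\mathcal K}^2\le C(\sqrt{prN}+p+N)$.
- **(N3)** $\langle E(u),H\rangle^2+\sum_{i\in S}\langle E_i,H\rangle^2\le C(pm+t+k\log(e/\epsilon))$.
- **(N4)** $\big|\sum_i(\langle E_i,H\rangle^2-\mathbb E\langle E_i,H\rangle^2)\big|\le C(\sqrt{N(pm+t)}+pm+t)$.
- **(N5)** *The matrix $(\langle E_i,E_j\rangle)_{ij}$ is within $C(p\sqrt N+N)$ of its expectation in spectral norm.*

*Proof.* Bounds (N1) and (N3) follow from (10), Chevet's inequality and $t\le N$.

Each norm in (N2) is a seminorm of $\mathcal E$ bounded by $\|\mathcal E\|_F$. It is thus a supremum of linear functions indexed by a subset of the Frobenius unit ball. Lemma 1 bounds the width of this subset, because $GV$ is standard Gaussian when $G$ is. Now apply (10).

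For (N4), consider the bilinear form

$$B(H,\tilde H)=\sum_i\big(\langle E_i,H\rangle\langle E_i,\tilde H\rangle-\mathbb E\langle E_i,H\rangle\langle E_i,\tilde H\rangle\big).$$

The unit-norm elements of $\mathcal H_m$ have a $1/8$-net of size $e^{Cpm}$ (Candès and Plan, 2011, Lemma 3.1). Bernstein's inequality and a union bound give the claimed estimate for $B$ on all pairs of net points. The difference between a point and its approximant has rank at most $4m$, so it is a sum of two elements of $\frac18\mathcal H_m$. Hence $\sup|B|\le\max_{\rm net}|B|+\frac12\sup|B|$, which proves (N4).

For (N5), the quadratic form at a fixed unit vector $z$ is $\|E(z)\|_F^2$. This is a sum of at most $p^2$ independent variables of bounded sub-exponential norm. Bernstein's inequality and a $1/4$-net of size $9^N$ finish the proof. ∎

### A.4 Proof of Proposition 2

Work on the event of Lemma 2. Only (N1) and (N5) are used, and they do not involve $t$. Let $G^\circ$ and $H^\circ$ be the uncorrupted versions of $G$ and $H$. Expanding the inner products gives

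$$G^\circ=\Lambda uu'+D_0+\Delta,\qquad\|\Delta\|\le C(1+\sqrt\Lambda)\le c_0\Lambda,$$

where $D_0$ is the expected noise contribution, a diagonal matrix. If $k=0$, then $D_0$ is a multiple of the identity, and the Davis–Kahan theorem proves the claim.

Let $k\ge1$. Assumption 2 gives $\|u_S\|\le2c_0$ whenever $|S|\le k$. Thus $uu'$ is feasible in Step 2 of Algorithm 2. Also $\|u\|_\infty\le2c_0$, so

$$\|H^\circ-\Lambda uu'\|\le3c_0\Lambda.\tag{12}$$

*The first step ends with $\|H_w\|\le2\|H^\circ\|$.* The norm $\|H_w\|$ is nonincreasing, so otherwise it exceeded $2\|H^\circ\|$ at every pass. Restricting the eigenvector equation to $I$ gives

$$\|H_w\|\|x_I\|\le\|H^\circ\|\|x_I\|+\|H_w\|\|x_O\|.$$

Hence $\|x_O\|\ge\|x_I\|/2$, and so $\|x_O\|^2\ge1/5$. The loop would then remove weight at least $6k/5$ from $O$, which is impossible.

*The second step recovers $u$.* For feasible $M$, symmetric $K$ and diagonal $0\preceq D\preceq I$, the identity $K-DKD=(I-D)K+DK(I-D)$ gives

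$$|\langle K-DKD,M\rangle|\le2\|K\|\Big(\sum_i(1-D_{ii})^2M_{ii}\Big)^{1/2}.$$

Let $D_1$ be the coordinate projection onto the uncorrupted subjects, and let $D_2=D_1\operatorname{diag}(\sqrt{w_i})$. Then $D_1H_wD_1=D_2H^\circ D_2$. The sum on the right is at most $4c_0^2$ for $D_1$. For $D_2$ it is at most $\sum_i\nu_iM_{ii}\le28c_0^2$, by (11). Together with (12), this shows

$$|\langle H_w,M\rangle-\Lambda u'Mu|\le Cc_0\Lambda$$

for every feasible $M$. Comparing a maximizer $\hat M$ with $uu'$ gives $u'\hat Mu\ge1-Cc_0$. Thus $\|\hat M-uu'\|_F^2\le Cc_0$, and the Davis–Kahan theorem completes the proof for small $c_0$. ∎

### A.5 Proof of Theorem 1

We first control the weights $z$, then verify (4), and finally analyze the iteration. All events below depend only on the noise, so the conclusions hold for every corruption.

**Lemma 3.** *With probability at least $1-Ce^{-t}$, we have $h\sqrt k\le\rho$, and there is $z^\circ\in[-h,h]^N$ agreeing with $z$ on $I$ such that*

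$$\|z^\circ-u\|\le5\kappa,\qquad\|E(z^\circ)\|\le C\big(\sqrt{p+t}+\sqrt{qN}/d_y\big).$$

*Proof.* Work on the event of Lemma 2. Changing the sign of $\tilde u$ only changes the sign of $\hat A_y$, so we may assume $\|\tilde u-u\|\le\kappa/2$. The Lipschitz properties of clipping and Assumption 2 give

$$h\le\sqrt{\mu/N},\qquad\|\mathrm{clip}_h\tilde u-u\|\le\tfrac32\kappa,\qquad\|\mathrm{clip}_hu-u\|\le\tfrac32\kappa.$$

Apply Proposition 1 with $\sqrt T=d_y+\|\mathcal F\|_{\mathcal K}$. By (N1), (N2) and Assumption 3(b),

$$\|\hat A_y-d_yWW'\|\le\tfrac32\kappa d_y+\|\mathcal F\|_{\rm op}+7\rho\big(d_y+\|\mathcal F\|_{\mathcal K}\big)\le2\kappa d_y.$$

Since $|\omega'\hat A_y\omega|=\|\hat A_y\|$, the number $a=d_y\|W'\omega\|^2/\|\hat A_y\|$ is within $3\kappa$ of 1. Define

$$z^\circ=\mathrm{clip}_h(au+f),\qquad f_i=\omega'F_i\omega/\|\hat A_y\|.$$

This vector agrees with $z$ on $I$. Moreover $\|f\|\le\eta:=2\|\mathcal F\|_{\rm op}/d_y\le\kappa/2$, so $\|z^\circ-u\|\le5\kappa$.

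Whatever the adversary does, $f$ lies in $\mathcal A=\{(2x'F_ix/d_y)_i:\|x\|\le1\}$. Therefore $z^\circ$ lies in

$$\mathcal Z=\{\mathrm{clip}_{h_1}(a_1u+f_1):h_1\ge0,\ 0\le a_1\le2,\ f_1\in\mathcal A\}.$$

This set has radius at most 3 and is independent of $\mathcal E$.

We bound its covering numbers. The set $\mathcal A$ lies in a ball of radius $\eta$ in $\mathbb R^N$, and it is a $2\eta$-Lipschitz image of the unit ball of $\mathbb R^q$. Its covering number at scale $\gamma$ is thus one for $\gamma\ge\eta$, and at most $(C\eta/\gamma)^{q\wedge N}$ otherwise. For a fixed $y$ with $\|y\|\le3$ and levels $h_1<h_2$,

$$\|\mathrm{clip}_{h_2}y-\mathrm{clip}_{h_1}y\|^2\le\|\mathrm{clip}_{h_2}y\|^2-\|\mathrm{clip}_{h_1}y\|^2.$$

So $C/\gamma^2$ balls of radius $\gamma\le3$ cover all clippings of $y$. Discretizing $a_1$ as well, the logarithm of the covering number of $\mathcal Z$ at scale $3\gamma$ is at most

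$$C\log(C/\gamma)+(q\wedge N)\log(C\eta/\gamma)\,\mathbf 1\{\gamma<\eta\}.$$

Dudley's entropy integral and (N1) give

$$\mathfrak w(\mathcal Z)\le C(1+\eta\sqrt{q\wedge N})\le C(1+\sqrt{qN}/d_y).$$

Conditionally on $\mathcal F$, inequality (10) and Chevet's inequality now bound $\sup_{y\in\mathcal Z}\|E(y)\|$ as claimed. ∎

**Lemma 4.** *On the event of Lemma 2, condition (4) holds in each of the following cases.*

*(a) $R_i^\circ=X_i^\circ$ and $\phi=\phi^{\rm full}$, with $\sqrt T\le C(\tau_p+d)$.*

*(b) $R_i^\circ=(I-UU')X_i^\circ U$ and $\phi=\phi^U$, with $\sqrt T\le C(\tau_r+\theta(\tau_p+d))$. Here $U$ is any $p\times r$ orthonormal frame and $\theta=\|\sin\Theta(V,U)\|$.*

*Proof.* Put $(m,\theta)=(p,1)$ in case (a), and $m=r$ in case (b).

*Suppose $N\le pm$, so that $\phi=0$.* By (N2), $\|\mathcal E\|_{\mathcal K}\le C\tau_p$, which proves (a). In case (b), write $U=V(V'U)+(I-P)U$. By (K2), (K3) and (N2),

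$$\|(R_i^\circ)\|_{\mathcal K}\le d\theta+\|(E_iV)\|_{\mathcal K}+\theta\|\mathcal E\|_{\mathcal K}\le d\theta+C\tau_r+C\theta\tau_p.$$

*Suppose $N>pm$.* The right sides of (N3) and (N4) are now at most $C\tau_m^2$. Call a form $g$ *admissible* if

$$g=\sum_la_l\langle\cdot,H_l\rangle^2,\qquad a_l\ge0,\quad\sum_la_l\le2,\quad H_l\in\mathcal H_m,\quad g(A)\le4d^2\theta^2.$$

Let $\Sigma_e=\sum_i\operatorname{Var}((E_i)_e)$ and $\Sigma(g)=\sum_e\Sigma_eg(J_e)$. Writing $g(\cdot,\cdot)$ for the associated bilinear form, we have

$$\sum_ig(X_i^\circ)=g(A)+2g(A,E(u))+\sum_ig(E_i).$$

Apply Cauchy–Schwarz, (N3) and (N4). With $T_0=C(\tau_m^2+d^2\theta^2)$, every admissible $g$ satisfies

$$\Big|\sum_ig(X_i^\circ)-\Sigma(g)\Big|\le T_0,\qquad\max_{|S|\le k}\sum_{i\in S}g(X_i^\circ)\le T_0.\tag{13}$$

Trimming a superset of $O$ shows $\mathrm{trim}(g)\le\sum_ig(X_i^\circ)$. Conversely, the trimmed sum retains all but at most $2k$ of the terms $g(X_i^\circ)$. Therefore

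$$|\mathrm{trim}(g)-\Sigma(g)|\le3T_0.\tag{14}$$

In case (a), every $Z\in\mathcal K$ is admissible, by its eigendecomposition and (K2). So is each form $X\mapsto X_e^2$. By (9), $\sum_eZ(J_e)\le2$. Hence (14) gives $|\phi^{\rm full}(Z)-\Sigma(Z)|\le6T_0$, and (13) gives (4).

In case (b), the eigendecomposition of $Z$ expresses $g_Z$ through matrices $(I-Q)HU'$ of rank at most $r$. Also $g_Z(A)\le d^2\theta^2$. Thus $g_Z$ is admissible, and $\sum_eg_Z(J_e)\le2$ by (9).

For $e\ne o$, the form $g_e$ is the square of an inner product with a matrix of rank at most two and squared norm at most two. Since $Q_e=\beta_eQ_o$ and $|\beta_e|\le1$,

$$g_e(A)=d^2g_e(P-Q)\le4d^2\theta^2.$$

So $g_e$ is admissible too, and $\Sigma(g_e)=\Sigma_e+\beta_e^2\Sigma_o$. At the value $v=\Sigma_o$, inequality (14) gives

$$|\phi_{\Sigma_o}(Z)-\Sigma(g_Z)|\le6T_0\qquad\text{for all }Z\in\mathcal K.$$

If $\psi(Z_0)=0$, then $\phi_{\hat v}=\phi_{\Sigma_o}$ on $\mathcal K$. Otherwise, the choice of $Z_0$ and (14) give

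$$|\phi_{\hat v}(Z)-\phi_{\Sigma_o}(Z)|\le|\hat v-\Sigma_o|\,|\psi(Z_0)|=|\mathrm{trim}(g_{Z_0})-\phi_{\Sigma_o}(Z_0)|\le9T_0.$$

By (13), condition (4) holds with $T=16T_0$. ∎

**Analysis of $V^{(0)}$.** Work on the events of Lemmas 2 and 3. We may assume that $\delta_x$ is below a small universal constant, since otherwise (7) is trivial. Using $\tau_p^2\le p\sqrt N+\tau_r^2$ and Assumption 3(c), we have

$$\|E(z^\circ)\|\le Cd\delta_x,\qquad\rho\tau_r\le d\delta_x,\qquad\rho(\tau_p+d)\le(C_0^{-1}+\delta_x+c_0)d.\tag{15}$$

Proposition 1 and Lemma 4(a) give

$$\|\hat A_x-A\|\le5\kappa d+\|E(z^\circ)\|+C\rho(\tau_p+d)\le6\kappa d.$$

Thus $|\hat d_x-d|\le6\kappa d$, and the $(r+1)$-th singular value of $\hat A_x$ is at most $6\kappa d$. It follows that $\|(I-V^{(0)}V^{(0)\prime})A\|\le12\kappa d$. Hence $\|\sin\Theta(V,V^{(0)})\|\le1/8$.

**Analysis of $V^{(j+1)}$.** Let $U=V^{(j)}$ have error $\theta\le1/8$. Put $Q=UU'$ and $B=\sum_iw_iz_iR_i$. Proposition 1 and Lemma 4(b) give

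$$\|B-\langle z^\circ,u\rangle d\,(I-Q)PU\|\le\|E(z^\circ)\|+C\rho\tau_r+C\theta\rho(\tau_p+d).\tag{16}$$

Since $U'B=0$, all singular values of $U+B/\hat d_x$ are at least one. The next error $\theta_+$ is therefore at most $\|(I-P)(U+B/\hat d_x)\|$. Now

$$(I-P)\big(U+(I-Q)PU\big)=(I-P)U(I-U'PU)$$

has norm at most $\theta^3$. Also $\|(I-Q)PU\|\le\theta$ and $|1-\langle z^\circ,u\rangle d/\hat d_x|\le12\kappa$. Combining these facts with (15) and (16),

$$\theta_+\le\theta^3+12\kappa\theta+C(C_0^{-1}+\delta_x+c_0)\theta+C\delta_x\le\theta/2+C\delta_x.$$

For small $\delta_x$ this preserves the bound $1/8$. Induction proves (7).

**Analysis of $u^{(j)}$.** When Assumption 3 holds for both orderings, $\delta_x$ and its counterpart for $W$ are at most $C/C_0$. The preceding argument then gives $\theta_x,\theta_y\le1/8$.

Put $Q=V^{(j)}V^{(j)\prime}$. For $i\in I$,

$$\langle X_i,Q\rangle=d\langle P,Q\rangle u_i+\langle E_i,Q\rangle,\qquad\langle P,Q\rangle\ge r/2.$$

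The matrix $Q-P$ has rank at most $2r$ and Frobenius norm at most $\sqrt{2r}\,\theta_x$. By (N1), (N4) and (9),

$$\Big(\sum_i\langle E_i,Q\rangle^2\Big)^{1/2}\le C\sqrt{rN}+C\sqrt{N+pr}\,\sqrt r\,\theta_x\le C\big(\sqrt{rN}+r\sqrt p\,\theta_x\big).$$

The same holds for the second modality. Thus $u_I^{(j)}=au_I+\xi$, where $a$ is at least half the denominator of (8) and $\|\xi\|$ is at most $C$ times its numerator. Finally, $\|u_I\|\ge1/2$ by Assumption 2, and the sine of the angle is at most $\|\xi\|/(a\|u_I\|)$. This proves (8). ∎

### A.6 Proof of Theorem 2

**Part (a).** In Steps 3 and 4 of Algorithm 3, replace the filter as follows. Choose a set $S_0$ of size $k$ minimizing

$$\max_{S\cap S_0=\emptyset,\ |S|\le k}\ \max_{\|x\|=\|y\|=1}\ \sum_{i\in S}(x'R_iy)^2,$$

and let $w$ be the indicator of its complement.

Put $T=\max_{|S|\le k}\max_{x,y}\sum_{i\in S}(x'R_i^\circ y)^2$. Some candidate $S_0$ contains $O$, so the minimum is at most $T$. Hence $\sum_{i\in O}w_i(x'R_iy)^2\le T$, and the last paragraph of Section A.2 gives (5).

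By (N3) with $m=1$, we have $\sqrt T\le d\theta+C\tau$, where $\tau^2=p+t+k\log(e/\epsilon)$ and $\theta=1$ in Step 3. The analysis of $V^{(j)}$ now applies with $\tau$ in place of both $\tau_p$ and $\tau_r$. It no longer uses Assumption 3(c).

**Part (b).** Let $P_0$ project onto the first $r$ coordinates. For unit vectors $y\in\operatorname{range}P_0$ and $x\in\ker P_0$, rotate $y$ to $\sqrt{1-s^2}\,y+sx$. The resulting rank-$r$ projection is

$$P_{x,y}=P_0+s\sqrt{1-s^2}\,(xy'+yx')+s^2(xx'-yy').\tag{17}$$

It satisfies $\|P_{x,y}-P_0\|=s$ and $\|P_{x,y}-P_0\|_F^2=2s^2$. It suffices to prove the two terms of the lower bound separately.

*The term $\sqrt p$.* Use the Gaussian noise of Theorem 3 and no corruption. Fix $y$, and let $x$ range over a $1/2$-separated set of $M\ge2$ unit vectors with $\log M\ge cp$. For $s\le1/2$, applying (17) to $y$ shows that these projections and $P_0$ are pairwise $s/4$-separated. Each model has Kullback–Leibler divergence $d^2s^2$ from the model with $P_0$. Choose $s=c\min(1,\sqrt p/d)$, so that this divergence is at most $(\log M)/100$. Theorem 2.5 of Tsybakov (2009) then gives error at least $s/8$ with probability at least $1/4$.

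*The corruption term.* Let $k\ge1$. Take $x,y$ to be coordinate vectors, and put $\Delta=d(P_{x,y}-P_0)$. This matrix has at most three nonzero positions $e$, each with $|\Delta_e|\le ds$. Put $b=\epsilon/6$, and compare two models.

- Model 0 has projection $P_0$ and $E_i=0$.
- Model 1 has projection $P_{x,y}$. At the nonzero positions, $(E_i)_e=N^{-1/2}\Delta_e(\xi_{ie}/b-1)$ with independent $\xi_{ie}\sim\mathrm{Bernoulli}(b)$. Its other noise entries are zero.

A centered Bernoulli$(b)$ variable is sub-Gaussian with parameter $C/\sqrt{\log(1/b)}$ (Kearns and Saul, 1998). Model 1 therefore satisfies Assumption 1 for

$$s=c\min\big\{1,\ \epsilon\sqrt{N\log(e/\epsilon)}/d\big\}.$$

In Model 1, a subject differs from Model 0 only if some $\xi_{ie}=1$. The expected number of such subjects is at most $k/2$. With probability at least $1/2$ there are at most $k$, and the adversary replaces them to reproduce the data of Model 0. Any estimate is at distance at least $s/2$ from one of the two projections. Under one of the models, this happens with probability at least $1/4$. ∎

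### A.7 Proof of Theorem 3

We use the following formula (Kunisky et al., 2019, Theorem 2.6). Let $\mathbb Q$ be standard Gaussian, and let $\mathbb P$ add an independent bounded random vector $M$. The projection of $d\mathbb P/d\mathbb Q$ onto polynomials of degree at most $D$ has squared norm $\sum_{l=0}^D\mathbb E\langle M,\tilde M\rangle^l/l!$, where $\tilde M$ is an independent copy of $M$. By Cauchy–Schwarz, property 3 holds if the terms with $l\ge1$ sum to at most $\alpha^2$.

**The corruption.** Fix a matrix $A_0$, and let $\mathbb Q$ have $X_i=A_0/\sqrt N+E_i$. The second modality has the same Gaussian law throughout.

Under a mixture, the true signal is $A=A_0+\Delta$ with $\Delta$ random. Draw independent $\xi_i\sim\mathrm{Bernoulli}(b)$ with $b=\epsilon/2$. When $\xi_i=1$, corrupt subject $i$ by subtracting $\Delta/(b\sqrt N)$. By Chernoff's bound, more than $k$ subjects are corrupted with probability at most $e^{-k/6}$.

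Relative to $\mathbb Q$, the added signal is $M_i=\zeta_i\Delta/\sqrt N$, where $\zeta_i=1-\xi_i/b$. Thus

$$\langle M,\tilde M\rangle=\langle\Delta,\tilde\Delta\rangle\cdot\frac1N\sum_i\zeta_i\tilde\zeta_i,$$

and the two factors are independent. Each $\zeta_i\tilde\zeta_i$ is centered, and its variance and absolute value are at most $b^{-2}$. Bernstein's inequality and $\epsilon\sqrt N\ge1$ give

$$\Big\|\sum_i\zeta_i\tilde\zeta_i\Big\|_{L^l}\le C\big(\sqrt{lN}/b+l/b^2\big)\le Cl\sqrt N/\epsilon.$$

Suppose that $\|\langle\Delta,\tilde\Delta\rangle\|_{L^l}\le Cl\Gamma$ for all $l\ge1$. Since $l!\ge(l/e)^l$,

$$\sum_{l=1}^D\frac{\mathbb E\langle M,\tilde M\rangle^l}{l!}\le\sum_{l=1}^D\Big(\frac{CD\Gamma}{\epsilon\sqrt N}\Big)^l\le\alpha^2\qquad\text{whenever }\ \Gamma\le\frac{c\alpha^2\epsilon\sqrt N}D.\tag{18}$$

It remains to choose $\Delta$. We use that the inner product of two independent uniform unit vectors in $\mathbb R^n$ has $L^l$ norm at most $C\sqrt{l/n}$.

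**Case (a).** Take $A_0=dP_0$ and $\mathbb P_2=\mathbb Q$. For $\mathbb P_1$, use (17) with $x,y$ independent and uniform on their spheres. Then

$$\langle\Delta,\tilde\Delta\rangle=d^2\Big(2s^2(1-s^2)\langle x,\tilde x\rangle\langle y,\tilde y\rangle+s^4\langle x,\tilde x\rangle^2+s^4\langle y,\tilde y\rangle^2\Big).$$

Its $L^l$ norm is at most $Cld^2(s^2/\sqrt{pr}+s^4/r)$. Since $s^2\le\sqrt{r/p}$, we may take $\Gamma=d^2s^2/\sqrt{pr}$. The hypothesis on $s$ gives the condition in (18). The factors of the two mixtures are at distance $s$.

**Case (b).** Let $A_0$ be $d$ times the projection onto the first $r-1$ coordinates. Choose orthogonal subspaces $L_1,L_2$ of its kernel, each of dimension at least $p/4$. Take $\Delta=dxx'$, where $x$ is uniform on the unit sphere of $L_1$ under $\mathbb P_1$ and of $L_2$ under $\mathbb P_2$. The factors of the two mixtures are at distance one. For both, $\langle\Delta,\tilde\Delta\rangle=d^2\langle x,\tilde x\rangle^2$, so we may take $\Gamma=d^2/p$. The hypothesis on $d$ gives the condition in (18). ∎
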